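# A Short Proof of the Variance Bound for Sampled Counterfactual Regret Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual Regret Minimization (CFR) is often run on estimates of counterfactual values, because exact values are too costly in large games. Gibson et al. (2012) showed that every bounded, unbiased estimator minimizes regret, and bounded the regret in terms of the estimator's variance. In this paper, we give a short, self-contained proof of their theorem with the same constants. We collect all of a player's counterfactual regrets in one Euclidean vector and apply Pythagoras' theorem twice, once to regret matching and once to the estimation error. The only outside results used are the Cauchy–Schwarz and Markov inequalities. The same argument gives a sharper bound that depends on the average variance instead of the largest.

## Introduction

Extensive form games describe sequential decisions made under chance and hidden information. Counterfactual Regret Minimization (CFR) (Zinkevich et al. 2008) approximates Nash equilibria of two-player zero-sum games by running a simple learning rule at every information set. Monte Carlo CFR (MCCFR) (Lanctot et al. 2009a) makes each iteration cheaper by giving this rule sampled values.

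Gibson et al. (2012, Theorem 2) proved that the particular form of the samples does not matter. Any bounded, unbiased estimator will do, and a lower variance gives a better regret bound. This theorem motivates later work on variance reduction (Schmid et al. 2019). Its proof imports the CFR decomposition theorem and the regret matching bound. It then compares the largest true and estimated regrets at each information set through a calculation involving variances, covariances and biases.

The simplest later analysis of MCCFR that we know is by Farina, Kroer, and Sandholm (2020). They take the guarantee of the underlying regret minimizer as given and apply martingale concentration against a fixed comparison strategy. This gives a better dependence on the failure probability, but it does not give the theorem of Gibson et al. In that theorem, the comparison strategy is chosen in hindsight, and the estimates at different information sets need not come from a common gradient estimate.

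Our main contribution is a proof of the theorem from the definitions. We keep the estimation error as a single vector and bound only its length. This controls every comparison strategy at once, so we need no comparison of maxima, no expansion over pairs of iterations, and no exponential inequality or union bound. The ingredients are classical and are credited below; the simplification lies in how they are combined. Appendix A contains the whole proof. Appendices B and C treat variants and are not needed for it.

## Background

Consider a finite extensive game with **terminal histories** $Z$. Fix a player $i$ with **utility** $u_i$ and **information sets** $\mathcal I_i$. The **actions** available at $I$ form the set $A(I)$, and $|A_i|=\max_{I\in\mathcal I_i}|A(I)|$. We assume **perfect recall**: all histories in $I$ are preceded by the same sequence of player $i$'s information sets and actions. The length of this sequence is the **depth** of $I$. In particular, no history passes through $I$ twice.

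A **strategy profile** $\sigma$ specifies a distribution $\sigma(I,\cdot)$ at each information set, and $u_i(\sigma)$ is the resulting expected utility. The profile $\sigma_{(I\to a)}$ plays $a$ at $I$ and agrees with $\sigma$ elsewhere. The probability of a history $h$ factors as $\pi_i^\sigma(h)\pi_{-i}^\sigma(h)$, where the first factor comes from player $i$ and the second from chance and the other players. By perfect recall, the first factor has a common value $\pi_i^\sigma(I)$ for all $h\in I$. We write $\pi^\sigma(h,z)$ for the probability of continuing from $h$ to $z$.

A **pure strategy** $s$ of player $i$ selects one action $s(I)$ at each $I\in\mathcal I_i$. Let $\mathcal I_i(s)$ consist of the information sets that $s$ plays to reach, that is, those with $\pi_i^s(I)=1$.

Let $Z_I$ contain the terminal histories $z$ that have a prefix $z[I]$ in $I$. The **counterfactual value** of $I$ is
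$$v_i(\sigma,I)=\sum_{z\in Z_I}\pi_{-i}^\sigma(z[I])\,\pi^\sigma(z[I],z)\,u_i(z).$$
It depends on player $i$'s strategy only at $I$ and at deeper information sets. Given profiles $\sigma^1,\dots,\sigma^T$, the **counterfactual regrets** are
$$r_i^t(I,a)=v_i(\sigma^t_{(I\to a)},I)-v_i(\sigma^t,I),\qquad R_i^T(I,a)=\sum_{t=1}^T r_i^t(I,a),$$
and the **regret** is
$$R_i^T=\max_{\sigma_i'}\sum_{t=1}^T\big(u_i(\sigma_i',\sigma_{-i}^t)-u_i(\sigma^t)\big).$$

## Regret Matching on Estimates

We first recall the setting and the result of Gibson et al. On iteration $t$, the algorithm receives an estimate $\hat v_i(\sigma^t_{(I\to a)},I)$ for each pair $(I,a)$. The **estimated counterfactual regret** is $\hat r_i^t(I,a)=\hat v_i(\sigma^t_{(I\to a)},I)-\hat v_i(\sigma^t,I)$, where
$$\hat v_i(\sigma^t,I)=\sum_{b\in A(I)}\sigma^t(I,b)\,\hat v_i(\sigma^t_{(I\to b)},I).\tag{1}$$
Write $x^+=\max\{x,0\}$. **Regret matching** (Hart and Mas-Colell 2000) chooses $\sigma^t(I,a)$ in proportion to $\big(\sum_{k<t}\hat r_i^k(I,a)\big)^+$, and plays uniformly when these numbers are all zero.

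Gibson et al. leave (1) implicit in their statement. It is how their Algorithm 1 computes regrets (line 44), and their proof relies on it when applying the regret matching bound (their equation (4)). We therefore treat it as part of the algorithm. Appendix C shows what holds without it.

The estimates are **unbiased** if each has the true value as its conditional expectation, given $\sigma^1,\dots,\sigma^t$ and the estimates from earlier iterations. Estimates within one iteration may be arbitrarily dependent. Set
$$\mathbf{Var}=\max_{t\le T,\ I\in\mathcal I_i,\ a\in A(I)}\operatorname{Var}\big[r_i^t(I,a)-\hat r_i^t(I,a)\big].$$

**Theorem 1 (Gibson et al. (2012), Theorem 2)** *Let $p\in(0,1]$. Suppose player $i$ uses regret matching on unbiased estimates that satisfy $\hat v_i(\sigma^t_{(I\to a)},I)-\hat v_i(\sigma^t_{(I\to b)},I)\le\hat\Delta_i$ for all $t,I,a,b$. Then, with probability at least $1-p$,*
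$$\frac{R_i^T}{T}\le\left(\hat\Delta_i+\frac{\sqrt{\mathbf{Var}}}{\sqrt p}\right)\frac{|\mathcal I_i|\sqrt{|A_i|}}{\sqrt T}.$$

## A New Proof

We regard the true and estimated counterfactual regrets on iteration $t$ as vectors $\mathbf r^t,\hat{\mathbf r}^t\in\mathbb R^n$. There is one coordinate for each pair $(I,a)$, so $n\le|\mathcal I_i||A_i|$. Norms are Euclidean, and positive parts are taken coordinatewise. Define
$$\hat{\mathbf R}^t=\sum_{k\le t}\hat{\mathbf r}^k,\qquad \mathbf e^t=\mathbf r^t-\hat{\mathbf r}^t,\qquad \mathbf W^t=\sum_{k\le t}\mathbf e^k.$$
The numbers $R_i^T(I,a)$ are then the coordinates of $\hat{\mathbf R}^T+\mathbf W^T$. The only fact we need about games is that the regret is a sum of some of these coordinates:

**Lemma 1** *For any profiles $\sigma^1,\dots,\sigma^T$, there is a pure strategy $s$ such that $R_i^T=\sum_{I\in\mathcal I_i(s)}R_i^T(I,s(I))$.*

This is the known exact form (Burch et al. 2012; Zhou et al. 2018) of the decomposition of Zinkevich et al. (2008), and an analogue of the performance difference lemma of Kakade and Langford (2002). Appendix A proves it by switching to $s$ one information set at a time.

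By Lemma 1 and Cauchy–Schwarz, it is enough to bound the lengths of $(\hat{\mathbf R}^T)^+$ and $\mathbf W^T$. Both bounds come from orthogonality. Regret matching makes $\hat{\mathbf r}^t$ orthogonal to $(\hat{\mathbf R}^{t-1})^+$, as in the arguments of Blackwell (1956) and Hart and Mas-Colell (2000). Unbiasedness makes $\mathbf e^t$ orthogonal in expectation to $\mathbf W^{t-1}$. With $\xi_i=\max_s|\mathcal I_i(s)|$, the outcome is as follows:

**Theorem 2** *Under the hypotheses of Theorem 1, with probability at least $1-p$,*
$$R_i^T\le\sqrt{\xi_i}\left(\sqrt{\sum_{t=1}^T\|\hat{\mathbf r}^t\|^2}+\sqrt{\frac1p\sum_{t=1}^T\mathbb E\|\mathbf e^t\|^2}\right).$$

Theorem 1 follows on replacing each quantity by its worst case. Both proofs are in Appendix A. Since $\mathbb E\|\mathbf e^t\|^2$ is the sum of the variances of the coordinates, Theorem 2 rewards a reduction in variance at any information set, even if the largest variance is unchanged. The constant $\xi_i$ was used by Zhou et al. (2018) to sharpen the bound for CFR with exact values.

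Separating the estimated regret from an error that is controlled by its second moment goes back to Lanctot et al. (2009b). That proof, like the proof of Gibson et al., first maximizes over actions and then studies
$$\max_a R_i^T(I,a)-\max_a\hat{\mathbf R}^T(I,a).$$
In general this difference is not a martingale, and much of the work goes into converting it back to sums over actions and iterations. We subtract first, so our error $\mathbf W^T$ is a martingale from the start. Guo and Ye (2026) use a related pathwise splitting for deterministic, biased feedback, with a separate maximum at each information set.

Gibson et al. also give a bound for biased estimates and a bound involving a game-dependent constant $M_i$. Appendix B obtains each by changing one step of our proof.

## Conclusion

We have proved the variance bound of Gibson et al. from a telescoping sum and two applications of Pythagoras' theorem. The proof uses no earlier result about games or regret minimization. It also shows that the variances enter the bound only through their sum. Whether minimizing this sum is a useful way to design sampling schemes is a question for future experiments.

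## Appendix A

This appendix proves Lemma 1 and Theorems 2 and 1, in that order.

**Lemma 1.** *For any profiles $\sigma^1,\dots,\sigma^T$, there is a pure strategy $s$ such that $R_i^T=\sum_{I\in\mathcal I_i(s)}R_i^T(I,s(I))$.*

**Proof.** Expected utility is affine in each distribution $\sigma_i'(I,\cdot)$ separately, so some pure strategy $s$ attains the maximum defining $R_i^T$. Fix $t$, and change $\sigma_i^t$ into $s$ one information set at a time, in order of nondecreasing depth. Let $\tau$ be the profile just before $I$ is changed. Only terminal histories in $Z_I$ are affected, so the utility changes by
$$\pi_i^\tau(I)\,\big[v_i(\tau_{(I\to s(I))},I)-v_i(\tau,I)\big].$$
At shallower information sets, $\tau$ already follows $s$. Hence $\pi_i^\tau(I)$ is $1$ if $I\in\mathcal I_i(s)$ and $0$ otherwise. At $I$ and at deeper information sets, $\tau$ still follows $\sigma^t$. Hence the bracket equals $r_i^t(I,s(I))$. The changes add up to $u_i(s,\sigma^t_{-i})-u_i(\sigma^t)$, and summing over $t$ gives the claim. ∎

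**Theorem 2.** *Under the hypotheses of Theorem 1, with probability at least $1-p$,*
$$R_i^T\le\sqrt{\xi_i}\left(\sqrt{\sum_{t=1}^T\|\hat{\mathbf r}^t\|^2}+\sqrt{\frac1p\sum_{t=1}^T\mathbb E\|\mathbf e^t\|^2}\right).$$

**Proof.** By Lemma 1, $R_i^T$ is a sum of at most $\xi_i$ distinct coordinates of $\hat{\mathbf R}^T+\mathbf W^T$. Since $\hat{\mathbf R}^T\le(\hat{\mathbf R}^T)^+$, Cauchy–Schwarz gives, on every run,
$$R_i^T\le\sqrt{\xi_i}\,\big(\|(\hat{\mathbf R}^T)^+\|+\|\mathbf W^T\|\big).\tag{2}$$

At each $I$, regret matching makes $(\hat{\mathbf R}^{t-1})^+(I,\cdot)$ a multiple, possibly zero, of $\sigma^t(I,\cdot)$. By (1), $\sum_a\sigma^t(I,a)\hat r_i^t(I,a)=0$. Thus $(\hat{\mathbf R}^{t-1})^+$ is orthogonal to $\hat{\mathbf r}^t$. As $(x+y)^+\le|x^++y|$ for all real $x$ and $y$,
$$\|(\hat{\mathbf R}^t)^+\|^2\le\|(\hat{\mathbf R}^{t-1})^++\hat{\mathbf r}^t\|^2=\|(\hat{\mathbf R}^{t-1})^+\|^2+\|\hat{\mathbf r}^t\|^2.\tag{3}$$

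By unbiasedness, $\mathbb E[\mathbf e^t\mid\mathbf W^{t-1}]=0$. Thus $\mathbb E\langle\mathbf W^{t-1},\mathbf e^t\rangle=0$, and
$$\mathbb E\|\mathbf W^t\|^2=\mathbb E\|\mathbf W^{t-1}\|^2+\mathbb E\|\mathbf e^t\|^2.\tag{4}$$

Summing (3) over $t$ gives $\|(\hat{\mathbf R}^T)^+\|^2\le\sum_t\|\hat{\mathbf r}^t\|^2$. Summing (4) and applying Markov's inequality gives $\|\mathbf W^T\|^2\le\frac1p\sum_t\mathbb E\|\mathbf e^t\|^2$ with probability at least $1-p$. Substitute both bounds into (2). ∎

**Proof of Theorem 1.** By (1), each coordinate of $\hat{\mathbf r}^t$ is an average of differences lying in $[-\hat\Delta_i,\hat\Delta_i]$, so $\|\hat{\mathbf r}^t\|^2\le n\hat\Delta_i^2$. Each coordinate of $\mathbf e^t$ has mean zero, so $\mathbb E\|\mathbf e^t\|^2\le n\mathbf{Var}$. Substitute these into Theorem 2, use $\xi_i\le|\mathcal I_i|$ and $n\le|\mathcal I_i||A_i|$, and divide by $T$. ∎

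## Appendix B

Here we derive the two companion bounds of Gibson et al.

**Biased estimates.** Unbiasedness was not used in (2) or (3). If it fails, let $\mathbf{Bias}$ be the largest value of $|\mathbb E\,\mathbf e^t(I,a)|$. Let $\mathbf{Cov}$ be the largest covariance of $\mathbf e^t(I,a)$ and $\mathbf e^{t'}(I,a)$ with $t\ne t'$, or zero if $T=1$. Writing the second moment of each coordinate as its variance plus its squared mean gives
$$\mathbb E\|\mathbf W^T\|^2\le n\big(T\,\mathbf{Var}+T(T-1)\,\mathbf{Cov}+T^2\,\mathbf{Bias}^2\big).$$
Using this in place of (4), we get, with probability at least $1-p$,
$$\frac{R_i^T}{T}\le|\mathcal I_i|\sqrt{|A_i|}\left(\frac{\hat\Delta_i}{\sqrt T}+\sqrt{\frac{\mathbf{Var}}{pT}+\frac{T-1}{T}\cdot\frac{\mathbf{Cov}}{p}+\frac{\mathbf{Bias}^2}{p}}\right).$$
Lemma 1 of Gibson et al. is this bound with $(T-1)/T$ replaced by $1$, a replacement that is valid when $\mathbf{Cov}\ge0$.

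**The constant $M_i$.** Partition $\mathcal I_i$ into classes $B$ according to the sequence of player $i$'s preceding actions. Following Lanctot et al. (2009a), let $M_i=\sum_B\sqrt{|B|}$. Write $\pi_{-i}^\sigma(I)=\sum_{h\in I}\pi_{-i}^\sigma(h)$.

**Theorem 3 (Gibson et al. (2012), Theorem 3).** *In Theorem 1, suppose the differences between estimates at $I$ on iteration $t$ are at most $\pi_{-i}^{\sigma^t}(I)\hat\Delta_i'$. Then, with probability at least $1-p$,*
$$\frac{R_i^T}{T}\le\left(\hat\Delta_i'M_i+\frac{|\mathcal I_i|\sqrt{\mathbf{Var}}}{\sqrt p}\right)\frac{\sqrt{|A_i|}}{\sqrt T}.$$

**Proof.** Fix $B$ and $t$. Let player $i$ follow the action sequence of $B$ whenever it is legal, against $\sigma_{-i}^t$. Each history $h$ in an information set of $B$ is then reached with probability $\pi_{-i}^{\sigma^t}(h)$. These histories contain equally many actions of player $i$, so none is a proper prefix of another. Hence $\sum_{I\in B}\pi_{-i}^{\sigma^t}(I)\le1$, and the restriction of $\hat{\mathbf r}^t$ to $B$ has squared length at most $|A_i|(\hat\Delta_i')^2$.

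The orthogonality behind (3) holds at each information set, so (3) also holds for vectors restricted to $B$. The restriction of $(\hat{\mathbf R}^T)^+$ therefore has length at most $\hat\Delta_i'\sqrt{|A_i|T}$. For the strategy $s$ of Lemma 1, Cauchy–Schwarz within each class gives
$$\sum_{I\in\mathcal I_i(s)}\hat{\mathbf R}^T(I,s(I))\le M_i\hat\Delta_i'\sqrt{|A_i|T}.$$
This replaces the first term of (2). The second term is bounded as before. ∎

## Appendix C

Finally, suppose that $\hat v_i(\sigma^t,I)$ is a separate unbiased estimate that need not satisfy (1). We show that Theorem 1 still holds if its variance term is doubled. In this form, the estimates do not even have to be bounded. As in Blackwell (1956), the proof tracks the distance to a convex set.

**Theorem 4.** *Let $p\in(0,1]$. Suppose player $i$ uses regret matching on unbiased estimates with $\mathbf{Var}<\infty$, not necessarily satisfying (1). If the true regrets satisfy $|r_i^t(I,a)|\le D$ for all $t,I,a$, then with probability at least $1-p$,*
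$$\frac{R_i^T}{T}\le\left(D+\frac{2\sqrt{\mathbf{Var}}}{\sqrt p}\right)\frac{|\mathcal I_i|\sqrt{|A_i|}}{\sqrt T}.$$

One may always take $D=\max_z u_i(z)-\min_z u_i(z)$. When the bound $\hat\Delta_i$ exists, one may also take $D=\hat\Delta_i$, because the true values are conditional expectations of the estimates.

**Proof.** The distance from a vector $\mathbf y$ to the closed convex set $K_t=\{\mathbf x:\|\mathbf x^+\|\le D\sqrt{nt}\}$ is
$$d_t(\mathbf y)=\big(\|\mathbf y^+\|-D\sqrt{nt}\big)^+.$$
Indeed, the distance is at least this because $\mathbf y\mapsto\|\mathbf y^+\|$ is 1-Lipschitz, and scaling down the positive coordinates attains it. Put $\delta_t=d_t(\hat{\mathbf R}^t)$, so that $\delta_0=0$.

Let $\mathbf y=\hat{\mathbf R}^{t-1}+\mathbf r^t$. The true values satisfy (1), so the argument for (3) gives
$$\|\mathbf y^+\|^2\le\big(\delta_{t-1}+D\sqrt{n(t-1)}\big)^2+nD^2\le\big(\delta_{t-1}+D\sqrt{nt}\big)^2.$$
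The point $\mathbf x\in K_t$ nearest to $\mathbf y$ therefore satisfies $\|\mathbf y-\mathbf x\|\le\delta_{t-1}$. Both points are determined before the estimates of iteration $t$ are drawn, and $\hat{\mathbf R}^t=\mathbf y-\mathbf e^t$. By unbiasedness,
$$\mathbb E\,\delta_t^2\le\mathbb E\|\mathbf y-\mathbf x-\mathbf e^t\|^2\le\mathbb E\,\delta_{t-1}^2+n\mathbf{Var}.$$
Hence $\mathbb E\,\delta_T^2\le nT\,\mathbf{Var}$. Together with (4), this gives $\mathbb E\big[(\delta_T+\|\mathbf W^T\|)^2\big]\le4nT\,\mathbf{Var}$. Inequality (2) holds for arbitrary estimates, so
$$R_i^T\le\sqrt{|\mathcal I_i|}\,\big(D\sqrt{nT}+\delta_T+\|\mathbf W^T\|\big).$$
Markov's inequality and $n\le|\mathcal I_i||A_i|$ complete the proof. ∎
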